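# Asymptotic False Discovery Control for Every Permutation Statistic in Sparse Ultrahigh-Dimensional Screening with Weakly Dependent Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether marginal feature screening controls the false discovery rate (FDR) when the features are dependent and no limit theory is available for the screening statistic. We assume that, given the response, the maximal correlation between any group of null features and all other features is at most a fixed $\rho<1$. With $n$ observations, $p$ features and $s$ non-null features, we prove that the Benjamini–Hochberg rule, applied to the randomized permutation p-values of any statistic, satisfies
$$\mathrm{FDR}\le\alpha+C_{\alpha,\rho}(1+s)\exp\{-(1-\rho)\log p/(100\log n)\}.$$
With $s+p/m$ in place of $s$, the same bound holds for the mirror threshold calibrated by $m$ simulated null statistics. This covers the CD-FDR procedure of Cheng, Li and Ke with ties broken at random, for which we show that their dependence condition is insufficient. The bound needs no moments, no minimum signal strength and no upper limit on $p$. For the Benjamini–Hochberg rule with $0<\rho<1$, bounded $s$ and $\alpha<1/3$, asymptotic control for all permutation statistics holds if and only if $\log p/\log n\to\infty$. For statistics that are insensitive to single observations, $p\to\infty$ suffices.

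*Keywords:* copula divergence, global hypercontractivity, maximal correlation, mirror threshold

## 1 Introduction

Feature screening reduces a high-dimensional problem by ranking the features according to their marginal dependence with the response. Since Fan and Lv (2008), many model-free ranking statistics have been proposed (e.g. Zhu et al., 2011; Li et al., 2012; Liu et al., 2022). A recent one is the Copula Divergence of Cheng, Li and Ke (2026), hereafter CLK. Its null law is the same for all continuous features, so one simulated null sample calibrates every feature. CLK identify the central difficulty of the area as choosing a threshold that keeps the active features while controlling the FDR.

The obstacle is dependence among features. The rule of Benjamini and Hochberg (1995), abbreviated BH, is valid under positive regression dependence, and in general after a logarithmic correction (Benjamini and Yekutieli, 2001). Uncorrected, it can fail for correlated Gaussian tests (Dobriban, 2026). The mirror threshold of Barber and Candès (2015) can also fail under dependence (Zhang, 2026). Nguyen and Fithian (2025) obtain finite-sample control by modifying BH when a dependency graph is known.

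Asymptotic guarantees for the unmodified rules have two limitations. First, many assume weak dependence of the statistics themselves (Storey et al., 2004; Dai et al., 2023; CLK). This is hard to verify for a statistic defined by an optimal transport problem. Second, the others mostly treat a particular kind of statistic. Clarke and Hall (2009) show that exceedances are asymptotically Poisson when the statistics form a light-tailed linear process. Liu and Shao (2014) treat $t$-statistics, with moment conditions, $\log p=o(n^{1/2})$ at best, and a diverging number of strong signals. Shang and Guo (2026) and Wei (2026) treat Gaussian statistics. The closest result we know for arbitrary statistics is Proposition C.6 of Zhao and Feng (2026), a Poisson limit for rare column events under a weakly correlated Gaussian copula.

In this paper, we give guarantees for all permutation statistics at once, with no model for the copula. Our dependence condition concerns the features and is a nonparametric version of a bounded condition number. Under it, when $\log p/\log n\to\infty$, the counts of extreme null p-values are close in total variation to those of independent uniforms, jointly with all the non-null data. In sparse problems, both threshold rules therefore behave asymptotically as they do under independence, even with few signals or none. The requirement on the dimension is a lower bound, and we show that it is necessary for BH at levels below $1/3$.

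The reason is as follows. Fixing $d$ observations multiplies the probability of a permutation tail event by at most $n^d$. An event of probability $1/p$ must therefore involve at least about $\log p/\log n$ observations jointly. Each of these observations reduces its correlation with the other features by a factor $\rho$. We make this precise with three known tools: tensorization of maximal correlation (Witsenhausen, 1975; Mossel, 2010), a variance inequality of Bradley (1992), and hypercontractivity for global functions (Keevash et al., 2024). We prove the versions that we need.

Section 2 presents the setting and the decoupling theorem. Section 3 derives FDR control and the dimension threshold. Section 4 applies the results to Copula Divergence, and Section 5 discusses what is not covered. The proofs are in the appendices.

## 2 Dependence Among Screening Statistics

### 2.1 Threshold Rules and the Limitations of Sign Conditions

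We observe $n\ge3$ i.i.d. copies of $(X_1,\dots,X_p,Y)$, with values in standard Borel spaces. Write $\mathbf X_j=(x_{1j},\dots,x_{nj})$ for the $j$-th column and $\mathbf y$ for the responses. As in the FDR proof of CLK, the null set is $\mathcal N=\{j:X_j\perp Y\}$. Put $p_0=|\mathcal N|\ge1$ and $s=p-p_0$.

Feature $j$ receives a p-value $P_j=f_j(\mathbf X_j,\mathbf y,\xi_j)$, where the $\xi_j$ are independent auxiliary uniform variables.

- The p-values are *exact* if, for $j\in\mathcal N$, $P_j$ is uniform on $[0,1]$ given $\mathbf y$.
- They are *permutation p-values* if, for every fixed $(\mathbf x,\mathbf y)$, the variable $f_j(\pi\mathbf x,\mathbf y,\xi_j)$ is uniform when $\pi$ is a uniform random permutation.

Permutation p-values are exact. The permutation test of any statistic, with ties broken at random, produces them. For a rank statistic of continuous variables they are the randomized null tail probabilities.

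Define
$$R(t)=\#\{j:P_j\le t\},\qquad R^-(t)=\#\{j:P_j\ge1-t\},$$
and let $V(t)$, $V^-(t)$ be the same counts over $\mathcal N$. We consider two rules at level $\alpha\in(0,1)$.

**BH rule.** Select $\{j:P_j\le\hat t\}$, where $\hat t=\max\{t\in[0,1]:pt\le\alpha R(t)\}$.

**Mirror rule.** Draw a pool $Q_1,\dots,Q_m$ of independent uniforms, and put $a_k=Q_{(k)}$ and $b_k=1-Q_{(m+1-k)}$. Call $k\in\{1,\dots,\lceil m/2\rceil\}$ *admissible* if
$$1+R^-(b_k)\le\alpha R(a_k).$$
Select $\{j:P_j\le a_{\hat k}\}$ for the largest admissible $\hat k$, and nothing if there is none.

For a rank statistic, the pool represents $m$ simulated null statistics, and the rule needs only comparisons with them. With Copula Divergence and ties broken at random, it is the CD-FDR procedure of CLK. The *depth* of a p-value $P$ is the smallest $k$ with $P\le a_k$ or $P\ge1-b_k$.

Let $\widehat{\mathcal A}$ be the selected set, $\hat R=|\widehat{\mathcal A}|$ and $\hat V=|\widehat{\mathcal A}\cap\mathcal N|$. Then $\mathrm{FDP}=\hat V/\max(\hat R,1)$ and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$.

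Theorem 4.1 of CLK asserts asymptotic FDR control under three assumptions: a gap between active and inactive Copula Divergences; $m\to\infty$ with $m=o(n!)$; and variance $o(p_0^2)$ for the number of inactive statistics below the pool median. These are not enough.

**Proposition 2.1.** *There is a sequence of models satisfying these three assumptions for which CD-FDR, with ties broken at random, has $\liminf_n\mathrm{FDR}\ge1/2$ at every level $\alpha$.*

The variance condition describes the bulk of the statistics, whereas a sparse selection is decided by the extremes. The proof in CLK needs the ordered null signs to be exchangeable, which does not follow from their having a common law.

### 2.2 Maximal Correlation and Leverage

The maximal correlation of two random elements is the supremum of the correlations between square-integrable functions of them.

**Condition 1.** There is $\rho\in[0,1)$ such that, for every $S\subseteq\mathcal N$ and almost every $y$, the maximal correlation of $X_S$ and $X_{S^c}$ given $Y=y$ is at most $\rho$. We write $\kappa=(1+\rho)/(1-\rho)$.

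Condition 1 is preserved by transformations of the individual features. It needs no ordering of the features and no sparse dependency graph. Null features may depend on non-null ones, and need not be jointly independent of $Y$.

**Lemma 2.2.** *Condition 1 holds in each of the following cases.*

*(a) $X_j=g_j(Z_j)$, where $Z\sim N(0,\Sigma)$ and $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa$. The response depends on $Z$ only through a subvector $Z_{\mathcal A}$, in an arbitrary way, and $Z_{\mathcal N}$ is uncorrelated with $Z_{\mathcal A}$.*

*(b) Given $Y=y$, the features satisfy Dobrushin's condition $\max_j\sum_{k\ne j}c_{jk}\le\rho$. Here $c_{jk}$ is the largest total variation change in the conditional law of $X_j$ given the other features when only $X_k$ is altered.*

The statistic enters the theory through a single quantity. Let $\mathcal T_t=\{u\in[0,1]:\min(u,1-u)\le t\}$. Define the *leverage* of $d$ observations by
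$$\delta_d(t)=\max_{j\in\mathcal N}\ \max_{|I|\le d}\ \operatorname{ess\,sup}\ \mathbb P\big(P_j\in\mathcal T_t\mid\mathbf y,(x_{ij})_{i\in I}\big),$$
and put
$$\eta(t)=\inf_{d\ge0}\big\{\rho^{2d+2}+4^d\delta_d(t)^{1/4}\big\}.$$

We call the p-values *$\omega$-stable* if each null $P_j$ is the randomized upper tail probability, given $\mathbf y$, of a possibly randomized statistic with two properties. Changing one entry of $\mathbf X_j$ changes the statistic by at most some $\Delta$. Its law given $\mathbf y$ puts mass at most $\omega$ on every closed interval of length $\Delta$. For continuous variables, the Kendall, Spearman and Chatterjee coefficients have $\Delta=O(1/n)$ and normal limits at scale $n^{-1/2}$, so $\omega\to0$.

**Lemma 2.3.** *(a) Permutation p-values satisfy $\delta_d(t)\le2n^dt$ and $\eta(t)\le3t^\theta$, where $\theta=(1-\rho)/(8\log n)$.*

*(b) $\omega$-stable p-values satisfy $\delta_d(t)\le2(t+d\omega)$.*

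### 2.3 Decoupling of the Extreme p-values

Let $\mathbf O$ consist of $\mathbf y$ and $(\mathbf X_j,\xi_j)_{j\notin\mathcal N}$. In the *independent model*, the null p-values are replaced by i.i.d. uniforms independent of $\mathbf O$. Its quantities carry a star.

**Theorem 2.4 (Decoupling).** *Suppose Condition 1 holds and the p-values are exact. Let $J_1,\dots,J_L$ be disjoint Borel subsets of $\mathcal T_t$, and let $\mu=\max(1,p_0\sum_l|J_l|)$. Let $\mathbf N$ be the vector of the numbers of null p-values in these sets. Then*
$$d_{TV}\big((\mathbf N,\mathbf O),(\mathbf N^*,\mathbf O)\big)\le5\mu\{\kappa^2L\,\eta(t)\}^{1/3}.$$

Theorem 2.4 is non-asymptotic and treats both tails together. The mirror rule needs this, because it estimates the number of false discoveries from the unusually small statistics.

## 3 False Discovery Control

### 3.1 Theoretical Properties of the Two Rules

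The *outcome* of a rule is $\Theta=(\hat V,\widehat{\mathcal A}\setminus\mathcal N)$. It determines both the FDP and the power. For the BH rule, $p/m$ is read as zero throughout.

**Theorem 3.1 (FDR control under sparsity).** *Suppose Condition 1 holds and the p-values are exact. For either rule, put*
$$\sigma=\kappa+s+p/m,\qquad\mathcal E=\max\{\mathrm{FDR}-\alpha,\ d_{TV}(\Theta,\Theta^*)\}.$$
*The following hold with a constant $C_\alpha$ depending only on $\alpha$.*

*(a) For every $K\ge1$,*
$$\mathcal E\le C_\alpha\Big[\frac\sigma K+K^3\{\kappa^2\eta(16K/p)\}^{1/3}\Big].$$

*(b) For permutation p-values,*
$$\mathcal E\le C_\alpha\,\sigma\exp\Big\{-\frac{(1-\rho)\log p}{100\log n}\Big\}.$$

*(c) For $\omega$-stable p-values, $\mathcal E\to0$ whenever $\omega\to0$, $p\to\infty$ and $\sigma$ is bounded.*

Consider the usual ultrahigh-dimensional regime $\log p\ge n^c$. The bound in (b) then vanishes if $s$ and $p/m$ are at most polynomial in $n$ and $\kappa\le n^{c'}$ with $c'<c$. The signals may be arbitrarily weak. The total variation bound also shows that dependence costs no power asymptotically.

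The next two theorems need no sparsity.

**Theorem 3.2 (FDP control with many discoveries).** *Suppose Condition 1 holds and the p-values are exact. For either rule, all $\varepsilon\in(0,1)$ and all $K\ge1$,*
$$\mathbb P(\mathrm{FDP}>\alpha+\varepsilon,\ \hat R\ge K)\le\frac{C(\kappa+p/m)}{\varepsilon^3K},$$
*where $C$ is universal.*

**Theorem 3.3 (Arbitrary signals, averaged over levels).** *Suppose Condition 1 holds with a fixed $\rho$, and $p\to\infty$. Suppose the p-values are either permutation p-values with $\log p/\log n\to\infty$, or $\omega$-stable with $\omega\to0$. Then the BH rule satisfies*
$$\int_0^1\big|\mathrm{FDR}(\alpha)-\alpha p_0/p\big|\,d\alpha\to0.$$

In the setting of Theorem 3.3, draw the level of BH uniformly from $[(1-\tau)\alpha,\alpha]$, for any fixed $\tau\in(0,1)$. Then $\limsup\mathrm{FDR}\le\alpha$, whatever the number and strength of the signals.

### 3.2 The Dimension Threshold

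**Theorem 3.4 (Necessary and sufficient dimension).** *Fix $\rho\in(0,1)$, $\alpha\in(0,1/3)$ and $s_0\ge0$, and let $p=p_n\to\infty$ as $n\to\infty$. Let $\overline{\mathrm{FDR}}_n$ be the supremum of the FDR of the BH rule over all permutation p-values and all laws that satisfy Condition 1 with $s\le s_0$. Then*
$$\overline{\mathrm{FDR}}_n\to\alpha\quad\Longleftrightarrow\quad\frac{\log p}{\log n}\to\infty.$$

The counterexample in polynomial dimension uses a rank statistic and features that are dependent only in pairs. Some restriction on the statistic, such as stability, is therefore unavoidable in that regime, however small $\rho$ is.

## 4 Sure Screening with False Discovery Control for CD-FDR

For continuous $X$ and $Y$, the Copula Divergence $CD(X,Y;r)$ is the $r$-Wasserstein distance between the law of $(\Phi^{-1}F_X(X),\Phi^{-1}F_Y(Y))$ and the standard bivariate Gaussian law. Its estimator $\widehat{CD}$ uses the empirical law of the normal scores $\Phi^{-1}(\text{rank}/(n+1))$.

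This is a rank statistic, so Theorems 3.1(b) and 3.2 apply to CD-FDR for both $r=1$ and $r=2$. For $r=1$, the default of CLK, we can add sure screening.

**Corollary 4.1.** *Let the variables be continuous, and suppose Condition 1 holds with a fixed $\rho$. Suppose $CD(X_j,Y;1)\ge cn^{-\gamma}$ for all $j\notin\mathcal N$, where $c>0$ and $0\le\gamma<1/2$. Assume that*
$$s\ge1/\alpha,\qquad ms/p\to\infty,\qquad\log(p+m)=o(n^{1-2\gamma}/\log^2n),\qquad\log p/\log n\to\infty.$$
*Then CD-FDR with $r=1$ and ties broken at random satisfies*
$$\mathbb P(\mathcal N^c\subseteq\widehat{\mathcal A})\to1\qquad\text{and}\qquad\limsup_n\mathrm{FDR}\le\alpha.$$
*If independent uniform noise on $[0,n^{-1}\log n]$ is added to every observed and simulated statistic, the last assumption can be replaced by $p\to\infty$.*

Both properties thus hold for the same data-driven threshold, without sample splitting, and the number of signals may stay bounded.

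## 5 Conclusion and Discussion

In sparse ultrahigh-dimensional problems, a bound on the maximal correlation of the features makes the two standard threshold rules asymptotically valid for every permutation statistic. A new screening statistic needs no separate joint tail analysis.

The results have limits. The null hypotheses are marginal, so an inactive feature that depends on $Y$ through an active one counts as non-null. Condition 1 with fixed $\rho$ excludes duplicated features and pervasive factors. The constants are not tuned, and the bounds are not numerically informative at moderate sizes. Necessity of the dimension condition is proved only for BH with $\alpha<1/3$. Finally, when $s$ is too large for Theorem 3.1 and few discoveries are made, we have only the averaged guarantee of Theorem 3.3.

## Appendix A. Auxiliary Lemmas

Unless stated otherwise, we work conditionally on $\mathbf y$, so that the rows are independent. All bounds are uniform in $\mathbf y$ and can be integrated over it.

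For a function $f$ of independent rows, write $f=\sum_{I\subseteq\{1,\dots,n\}}f_I$ for its Hoeffding decomposition, and put $f^{\le d}=\sum_{|I|\le d}f_I$. Let $\mathcal G_S$ be the $\sigma$-field generated by $(\mathbf X_j,\xi_j)_{j\notin S}$.

**Lemma A.1** (cf. Mossel, 2010; Bradley, 1992). *Suppose Condition 1 holds and $S\subseteq\mathcal N$.*

*(a) Let $F$ be a square-integrable function of $(\mathbf X_j,\xi_j)_{j\in S}$, and let $f=\mathbb E[F\mid\mathbf X_S]$. Then*
$$\operatorname{Var}\mathbb E[F\mid\mathcal G_S]\le\sum_{I\ne\emptyset}\rho^{2|I|}\|f_I\|_2^2.$$

*(b) If each $h_j$ is a square-integrable function of $(\mathbf X_j,\xi_j)$, then $\operatorname{Var}\sum_{j\in S}h_j\le\kappa\sum_{j\in S}\operatorname{Var}h_j$.*

*Proof.* (a) We have $\mathbb E[F\mid\mathcal G_S]=\mathbb E[f\mid\mathbf X_{S^c}]$. This conditional expectation is a tensor product of one operator per row. Each factor fixes constants and maps centered functions to centered functions with norm at most $\rho$. The images of the $f_I$ are therefore orthogonal, with norms at most $\rho^{|I|}\|f_I\|_2$.

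(b) Center the $h_j$, and split $S$ into two parts with sums $A$ and $B$. By (a), $|\mathbb EAB|\le\rho(\mathbb EA^2+\mathbb EB^2)/2$. Hence $\mathbb E(A+B)^2\le\kappa\,\mathbb E(A-B)^2$. The average of $\mathbb E(A-B)^2$ over all splits is $\sum_j\mathbb Eh_j^2$. ∎

**Lemma A.2** (cf. Keevash et al., 2024). *Let $f$ be a $[0,1]$-valued function of independent variables $x_1,\dots,x_n$. If $\mathbb E[f\mid x_I]\le\delta$ whenever $|I|\le d$, then $\|f^{\le d}\|_2^2\le4^d\delta^{1/4}\,\mathbb Ef$.*

*Proof.* Let $E_i$ integrate out $x_i$. Put $D_I=\prod_{i\in I}(\mathrm{Id}-E_i)$ and $T=\prod_i(\mathrm{Id}+E_i)/2$. We claim that every bounded Hilbert-valued $g$ satisfies
$$\mathbb E\|Tg\|^4\le\sum_I\mathbb E\Big[\big(\mathbb E[\|D_Ig\|^2\mid x_I]\big)^2\Big].\tag{A.1}$$

For $n=1$, write $g=a+u$ with $a=\mathbb Eg$. Expanding gives
$$\mathbb E\|a+u/2\|^4\le\|a\|^4+\tfrac32\|a\|^2\mathbb E\|u\|^2+\tfrac12\|a\|\mathbb E\|u\|^3+\tfrac1{16}\mathbb E\|u\|^4.$$
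Since $\|a\|\|u\|^3\le\|a\|^2\|u\|^2+\|u\|^4/4$, this is at most $(\mathbb E\|g\|^2)^2+\mathbb E\|u\|^4$, as required.

For general $n$, let $T'$ be the part of $T$ acting on $x_2,\dots,x_n$. The case $n=1$ gives
$$\mathbb E\|Tg\|^4\le\mathbb E\big[(E_1\|T'g\|^2)^2\big]+\mathbb E\|T'D_{\{1\}}g\|^4.$$
In the first term, regard $g$ as a function of $x_2,\dots,x_n$ with values in the Hilbert space of square-integrable functions of $x_1$. Induction bounds it by the terms of (A.1) with $1\notin I$. In the second term, fix $x_1$. Induction bounds it by the terms with $1\in I$. This proves (A.1).

Now take $g=f^{\le d}$, so that only $|I|\le d$ contributes. Given $x_I$, the components $f_{I'}$ with $I'\supseteq I$ are orthogonal. Hence $\mathbb E[(D_Ig)^2\mid x_I]\le\mathbb E[(D_If)^2\mid x_I]$.

The function $D_If$ is a signed sum of $2^{|I|}$ partial averages of $f$. Each takes values in $[0,1]$ and has conditional mean at most $\delta$ given $x_I$. Thus $\mathbb E[(D_If)^2\mid x_I]\le4^d\delta$. Also $\sum_I\|D_Ig\|_2^2\le2^d\|g\|_2^2\le2^d\,\mathbb Ef$. So (A.1) yields $\|Tg\|_4^4\le8^d\delta\,\mathbb Ef$. By Hölder's inequality,
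$$2^{-d}\|g\|_2^2\le\mathbb E[f\,Tg]\le(\mathbb Ef)^{3/4}\|Tg\|_4\le2^d\delta^{1/4}\,\mathbb Ef.\qquad∎$$

**Lemma A.3.** *Let $G$ be a nondecreasing process on $[0,1]$ with $\mathbb EG(t)=p_0t$ and $\operatorname{Var}G(t)\le vp_0t$. Let $\varepsilon\in(0,1)$ and $K>0$. With probability at least $1-Cv/(\varepsilon^3K)$,*
$$|G(t)-p_0t|\le\varepsilon\max(p_0t,K)\quad\text{for all }t\in[0,1].\tag{A.2}$$

*Proof.* Put $u_0=0$ and $u_{i+1}=\min\{p_0,\ u_i+(\varepsilon/4)\max(u_i,K)\}$, stopping at $p_0$. By Chebyshev's inequality, $|G(u_i/p_0)-u_i|$ exceeds $(\varepsilon/2)\max(u_i,K)$ with probability at most $4v/\{\varepsilon^2\max(u_i,K)\}$. There are $O(1/\varepsilon)$ grid points below $K$, and the later ones grow geometrically with ratio $1+\varepsilon/4$. The probabilities therefore sum to $O(v/(\varepsilon^3K))$. Monotonicity gives (A.2) between grid points. ∎

The next lemma combines two copies of the counting supermartingale of Weinstein et al. (2017) and Mary and Roquain (2022).

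**Lemma A.4.** *In the independent model, for every $m$, the mirror rule satisfies*
$$\mathbb E\big[\mathrm{FDP}\cdot\mathbf 1\{\hat k\text{ exists and }\max(a_{\hat k},b_{\hat k})<1/2\}\big]\le\alpha.$$

*Proof.* Condition on the non-null p-values and on the unlabeled set of null and pool values. The labels "null" and "pool" are then uniformly arranged.

A *state* is an initial segment of the points in $[0,1/2)$ together with a terminal segment of the points in $(1/2,1]$. Let $R,V,H$ count the features, null features and pool points in the left segment. Let $R^-,V^-,H^-$ do the same on the right. Call the state *feasible* if
$$H+1\le H^-\qquad\text{and}\qquad1+R^-\le\alpha R.$$

Start from the largest state. If the first inequality fails, remove the innermost left point. Otherwise, if the second fails, remove the innermost right point. Tied non-null points are removed together. Stop when the state is feasible or the required removal is impossible. By monotonicity of the counts, the current state always contains every feasible state.

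Consider
$$M=\frac V{1+H}\cdot\frac{H^-}{1+V^-}.$$
Given the counts so far, the remaining labels on each side are uniformly arranged. Removing a null-or-pool point on the left changes the first factor to a variable with conditional mean
$$\frac V{V+H}\cdot\frac{V-1}{1+H}+\frac V{V+H}\mathbf 1\{H\ge1\}\le\frac V{1+H}.$$
The same calculation applies on the right, and removing non-null points leaves $M$ unchanged. So $M$ is a supermartingale.

Initially $(V,H,V^-,H^-)$ is a hypergeometric table, with probability proportional to $1/(V!\,H!\,V^-!\,H^-!)$. Multiplying this probability by $M$ gives the probability of the table $(V-1,H+1,V^-+1,H^--1)$. Hence $\mathbb EM\le1$ initially, and therefore also at the final state.

On the event in the lemma, the state $([0,a_{\hat k}),[1-b_{\hat k},1])$ is feasible. The final state is thus feasible and contains it. At the final state put $k=H+1\ge\hat k$. Then $2k-1\le H+H^-\le m$ and
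$$1+R^-(b_k)\le1+R^-\le\alpha R\le\alpha R(a_k).$$
So $k$ is admissible and $k=\hat k$. The features in the final left segment are therefore exactly those selected, and $\mathrm{FDP}\le\alpha V/(1+V^-)\le\alpha M$. ∎

## Appendix B. Proofs of the Main Results

### B.1 Proof of Proposition 2.1

Let $Y=X_1$ be continuous. Take $n$ further continuous variables, independent of each other and of $Y$, and repeat each $n$ times. Thus $p=1+n^2$. Let $m=p^2$.

The Copula Divergence is a positive constant for $X_1$ and zero for the other features. Given the pool, the $n$ groups fall below its median independently, with a common probability that tends to $1/2$ in probability. All three assumptions therefore hold.

Two groups have the same depth with probability $O(1/m)$, so all their depths are distinct with probability tending to one. By symmetry, the group of smallest depth $k$ lies in $[0,a_k]$ with probability tending to $1/2$. In that case $R(a_k)\ge n$ and $R^-(b_k)\le1$. Once $\alpha n\ge2$, this $k$ is admissible and $\mathrm{FDP}\ge n/(n+1)$. ∎

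### B.2 Proof of Lemma 2.2

(a) For jointly Gaussian vectors, maximal correlation equals the largest canonical correlation (Kolmogorov and Rozanov, 1960). For $Z_S$ and $Z_{S^c}$, Wielandt's inequality bounds it by $(\kappa-1)/(\kappa+1)=\rho$.

Let $Z'$ be the residual of $Z_{S^c}$ after regression on $Z_{\mathcal A}$. It is a function of $Z_{S^c}$, and $(Z_S,Z')$ is independent of $(Z_{\mathcal A},Y)$. Given $Y$, the maximal correlation of $Z_S$ with $(Z',Z_{\mathcal A})$ thus equals its unconditional maximal correlation with $Z'$. This is at most $\rho$.

(b) Fix $y$, and let $\Pi_j$ be conditional expectation given all features except $X_j$. Let $o_k(f)$ be the oscillation of $f$ in coordinate $k$. Then $o_j(\Pi_jf)=0$ and $o_k(\Pi_jf)\le o_k(f)+c_{jk}o_j(f)$. It follows that a product $\Pi$ of all the $\Pi_j$, in any order, multiplies $\sum_ko_k(f)$ by at most $\rho$.

For bounded centered $f$ we therefore have $\|(\Pi^*\Pi)^lf\|_2=O(\rho^{2l})$ as $l\to\infty$, where $\Pi^*$ is the adjoint. Such $f$ are dense, so the spectral theorem shows that $\Pi$ has norm at most $\rho$ on centered functions. Take $\Pi=\prod_{j\notin S}\Pi_j\prod_{j\in S}\Pi_j$. For centered $f(X_S)$ and $g(X_{S^c})$, we get $\mathbb E[fg]=\mathbb E[f\,\Pi g]\le\rho\|f\|_2\|g\|_2$. ∎

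### B.3 Proof of Lemma 2.3

(a) Fix $j\in\mathcal N$ and put $h(\mathbf x)=\mathbb P(f_j(\mathbf x,\mathbf y,\xi_j)\in\mathcal T_t)$. Then $\sum_\pi h(\pi\mathbf x)\le2t\,n!$ for every $\mathbf x$. Given the entries in $I$, the other entries are exchangeable. Averaging over the permutations that fix $I$ pointwise gives
$$\mathbb E[h(\mathbf X_j)\mid(x_{ij})_{i\in I}]\le\frac{2t\,n!}{(n-|I|)!}\le2n^dt.$$

For $t\ge1$, the bound on $\eta$ follows by taking $d=0$. For $t<1$, take $d=\lfloor\log(1/t)/\{2\log(256n)\}\rfloor$. Then $4^d\delta_d(t)^{1/4}\le2t^{1/8}$ and $\rho^{2d+2}\le t^{(1-\rho)/\log(256n)}$. Since $n\ge3$, we have $\log(256n)\le8\log n$ and $\theta\le1/8$, which gives the claim.

(b) Resample the entries in $I$, keeping $\xi_j$. The new p-value is uniform and independent of the old entries in $I$. The statistic moves by at most $d\Delta$, so the p-value moves by at most $d\omega$. ∎

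### B.4 Proof of Theorem 2.4

*Step 1: the count in a group cannot be predicted from outside it.* For $S\subseteq\mathcal N$ and Borel $J\subseteq\mathcal T_t$, let $N_S(J)=\#\{j\in S:P_j\in J\}$ and $h_j=\mathbb P(P_j\in J\mid\mathbf X_j)$. The projection $h_j^{\le d}$ is still a function of column $j$ alone. Lemma A.1(a), followed by Lemmas A.1(b) and A.2, gives
$$\begin{aligned}\operatorname{Var}\mathbb E[N_S(J)\mid\mathcal G_S]&\le\operatorname{Var}\sum_{j\in S}h_j^{\le d}+\rho^{2d+2}\operatorname{Var}\sum_{j\in S}h_j\\&\le\kappa|S||J|\{4^d\delta_d(t)^{1/4}+\rho^{2d+2}\}.\end{aligned}$$
Writing $\eta=\eta(t)$, we obtain
$$\mathbb E\big|\mathbb E[N_S(J)\mid\mathcal G_S]-|S||J|\big|\le(\kappa\eta|S||J|)^{1/2}.\tag{B.1}$$

*Step 2: replacement.* Let $\varphi(\mathbf N,\mathbf O)$ take values in $[0,1]$. Partition $\mathcal N$ into $B$ groups, and replace the p-values by independent uniforms one group at a time.

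When group $S$ is replaced, the expectation of $\varphi$ changes by $\mathbb E[\psi(\mathbf N_S^*)-\psi(\mathbf N_S)]$, where $\mathbf N_S$ is the count vector of the group. The random function $\psi$ takes values in $[0,1]$. It is determined by $\mathcal G_S$ and the uniforms already substituted.

For a count vector $v$ with total $|v|$, and unit vectors $e_l$,
$$\Big|\psi(v)-\psi(0)-\sum_lv_l\{\psi(e_l)-\psi(0)\}\Big|\le|v|(|v|-1).$$
Indeed, the left side vanishes if $|v|\le1$ and is at most $|v|$ otherwise. By (B.1) and the Cauchy–Schwarz inequality, the linear terms contribute in total at most
$$\sum_S\sum_l(\kappa\eta|S||J_l|)^{1/2}\le(\kappa\eta BL\mu)^{1/2}.$$

*Step 3: choice of groups.* Assign the null features to groups independently and uniformly. Two given features share a group with probability $1/B$. By Lemma A.1(b), the remainders contribute on average at most
$$\frac{\mathbb E[|\mathbf N|(|\mathbf N|-1)]+\mathbb E[|\mathbf N^*|(|\mathbf N^*|-1)]}B\le\frac{\kappa\mu+2\mu^2}B\le\frac{3\kappa\mu^2}B.$$
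Put $x=\mu(\kappa^2L\eta)^{1/3}$. We may assume $0<x<1$. With $B=\lceil\kappa\mu^2/x\rceil$, the two contributions total at most $(\sqrt2+3)x\le5x$. ∎

By maximal coupling and gluing, the two models can be built on one space so that $(\mathbf N,\mathbf O)$ agrees in both, except with the probability in Theorem 2.4. We use the theorem in this form.

### B.5 Proof of Theorems 3.1 and 3.2

Let $H(t)$ and $H^-(t)$ count the pool points in $[0,t]$ and $[1-t,1]$. Call a realization *regular* if (A.2) holds for $V$ and $V^-$ and, for the mirror rule, also for $p_0H/m$ and $p_0H^-/m$. By Lemmas A.1(b) and A.3, in either model,
$$\mathbb P(\text{not regular})\le C(\kappa+p/m)/(\varepsilon^3K).\tag{B.2}$$

Let $\varepsilon\le1/2$ and $z_k=p_0k/m$. Since $H(a_k)=H^-(b_k)=k$, regularity of the pool gives
$$p_0\max(a_k,b_k)\le2\max(z_k,K).\tag{B.3}$$
On a regular realization it follows that, for all $k$,
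$$\max\{|V(a_k)-z_k|,\ |V^-(b_k)-z_k|\}\le4\varepsilon\max(z_k,K).\tag{B.4}$$

**Proof of Theorem 3.2.** Take $\varepsilon\le1/16$ and a regular realization with $\hat R\ge K$. For BH, $p\hat t=\alpha\hat R$, so (A.2) gives $\hat V\le(\alpha+\varepsilon)\hat R$.

For the mirror rule, $V^-(b_{\hat k})\le\alpha\hat R$. If $z_{\hat k}\ge K$, then (B.4) gives $z_{\hat k}\le2V^-(b_{\hat k})$. Hence $\max(z_{\hat k},K)\le2\hat R$ in all cases, and (B.4) gives $\hat V\le(\alpha+16\varepsilon)\hat R$. Rescale $\varepsilon$ and use (B.2). ∎

**Proof of Theorem 3.1(a).** We may assume
$$\max\{2s/(1-\alpha),\ p/m\}<K\le p/100.$$
Otherwise the bound exceeds one for large $C_\alpha$, because $\eta(t)\ge\min(2t,1)^{1/4}$. In particular $p_0\ge p/2$. Take $\varepsilon=(1-\alpha)/16$.

*The BH rule.* On a regular realization, $p\hat t\ge K$ would imply
$$p\hat t=\alpha R(\hat t)\le s+\alpha(1+\varepsilon)p\hat t,$$
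which contradicts $K>2s/(1-\alpha)$. So $\hat R<K/\alpha$. The outcome is then determined by $\mathbf O$ and the null counts in the cells
$$\big((k-1)\alpha/p,\ k\alpha/p\big],\qquad1\le k\le K/\alpha.\tag{B.5}$$
Theorem 2.4, with $L\le K/\alpha$ and $\mu\le K$, together with (B.2), gives the bound on $d_{TV}(\Theta,\Theta^*)$. The FDR bound follows because $\mathrm{FDR}^*=\alpha p_0/p$ (Benjamini and Yekutieli, 2001, applied given $\mathbf O$).

*The mirror rule.* On a regular realization with $z_k\ge K$, (B.4) gives
$$R^-(b_k)-\alpha R(a_k)\ge(1-\alpha-8\varepsilon)z_k-s>0.$$
So no $k\ge k_0:=\lceil Km/p_0\rceil$ is admissible. Put
$$w=\lceil k_0/K^4\rceil,\qquad L=\lceil k_0/w\rceil,\qquad k_1=Lw.$$
Then $L\le2K^4$ and $k_0\le k_1\le2k_0\le4Km/p_0<m/10$. For a regular pool, (B.3) gives $\max(a_{k_1},b_{k_1})\le8K/p_0\le16K/p<1/2$.

Condition on a regular pool, and set $a_0=b_0=0$. Apply Theorem 2.4 to the $2L$ cells
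$$(a_{(l-1)w},a_{lw}]\quad\text{and}\quad[1-b_{lw},1-b_{(l-1)w}),\qquad1\le l\le L.$$
Here $\mu\le16K$. The cell counts and $\mathbf O$ therefore agree in the two models, except with probability at most $CK^3\{\kappa^2\eta(16K/p)\}^{1/3}$. Suppose they agree and both realizations are regular. If $w=1$, the outcomes agree.

If $w\ge2$, call the union of the two $l$-th cells the $l$-th *layer*. A *collision* occurs when a null p-value shares a layer with the p-value of another feature. Without collisions, the two models have the same sequence of null and non-null points in order of depth up to $k_1$, with the same sides and ties. The outcomes again agree.

We bound the probability of a collision in the independent model, without conditioning on the pool. The length $\lambda_l$ of a layer is a sum of $2w$ uniform spacings, so $\mathbb E\lambda_l^2\le6w^2/m^2$. Since $w\le2k_0/K^4$,
$$A:=\mathbb E\sum_l(p_0\lambda_l)^2\le6(p_0/m)^2k_1w\le96/K^2.$$
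Two null points collide with probability at most $A$. A null point collides with a non-null point with probability at most $s\,\mathbb E\max_lp_0\lambda_l\le s\sqrt A$. The sum is $O(\sigma/K)$.

Adding the exceptional probabilities gives the total variation bound. Outside the exceptional events, either nothing is selected or the event in Lemma A.4 holds in the independent model. That lemma gives the FDR bound. ∎

**Proof of Theorem 3.1(b) and (c).** For (b), take $K=p^{0.08\theta}=p^{(1-\rho)/(100\log n)}\le p^{0.01}$. Lemma 2.3(a) gives
$$\eta(16K/p)^{1/3}\le2p^{-0.33\theta}\le2K^{-4}.$$
Since $\kappa^{2/3}\le\sigma$, the bound in (a) is at most $3C_\alpha\sigma/K$.

For (c), boundedness of $\sigma$ keeps $\rho$ away from one. By Lemma 2.3(b), $\delta_d(16K/p)\to0$ for fixed $d$ and $K$. Hence $\eta(16K/p)\to0$ for fixed $K$. Take the limit superior in (a), and then let $K\to\infty$. ∎

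### B.6 Proof of Theorem 3.3

Fix $\varepsilon$ and $K$. By Lemma 2.3, $\eta(K/p)\to0$. For each $\alpha$, couple the two models using the cells (B.5). The coupling fails with probability $o(1)$. Put
$$\Gamma=\max_{K/p\le t\le1}\frac{R(t)}{pt},$$
so that $\hat t\ge K/p$ if and only if $\Gamma\ge1/\alpha$.

Suppose the coupling succeeds and both realizations are regular. Then $|\Gamma-\Gamma^*|\le2\varepsilon$. If also $|\Gamma^*-1/\alpha|>2\varepsilon$, there are two cases. Either both thresholds are below $K/p$, and the outcomes agree. Or both are at least $K/p$, and $\mathrm{FDP}=\alpha V(\hat t)/(p\hat t)$ is within $\varepsilon$ of $\alpha p_0/p$ in both models. Therefore
$$|\mathrm{FDR}(\alpha)-\alpha p_0/p|\le2\varepsilon+\frac{C\kappa}{\varepsilon^3K}+o(1)+\mathbb P(|\Gamma^*-1/\alpha|\le2\varepsilon).$$
The law of $\Gamma^*$ does not depend on $\alpha$, so the last term integrates over $(0,1)$ to at most $4\varepsilon$. The integral of the $o(1)$ term vanishes by dominated convergence. Let $K\to\infty$ and then $\varepsilon\to0$. ∎

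### B.7 Proof of Theorem 3.4

Independent null features give $\overline{\mathrm{FDR}}_n\ge\alpha$, so sufficiency follows from Theorem 3.1(b). For necessity, pass to a subsequence with $p\le n^a$, and fix an integer $k>a$.

*The model.* Let $Y$ and all features be independent uniforms, with one modification. Choose $h=\lfloor\tau p\rfloor$ disjoint pairs of features, where $\tau=(1-3\alpha)/32$. When $Y\le1/2$, replace the second member of each pair by a copy of the first, independently with probability $\rho$.

Each feature is independent of $Y$, so $s=0$. Given $Y$, the pairs are independent and each has maximal correlation at most $\rho$. The tensorization argument of Lemma A.1(a), applied across pairs, gives Condition 1.

*The statistic.* Sort the rows by $y_i$, and put $n'=\lfloor n/3\rfloor$. With probability tending to one, the first $n'$ rows have $y_i\le1/2$ and the last $n'$ have $y_i>1/2$. Condition on such a $\mathbf y$.

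Let $N$ be the smallest integer with $\binom Nk\ge2p/\alpha$. For large $n$ we have $N\le n'$, and $q:=\binom Nk^{-1}\sim\alpha/(2p)$. Define two events for column $j$.

- $E_j$: the first $k$ entries are the $k$ smallest among the first $N$. This has probability $q$.
- $F_j$: the relative order of the last $n'$ entries lies in a fixed set of orders with probability $q_0\in[\alpha/p,3\alpha/(2p)]$. Such a set exists because $n'!/p\to\infty$.

Use the rank statistic equal to $2$ on $F_j$, to $1$ on $E_j\setminus F_j$, and to $0$ otherwise. Given the indicators of the $E_j$, its permutation p-values are independent. Let $\nu$ be the law of $P_j$ given $E_j$. It is supported on $[0,2\alpha/p]$, and $\nu[0,\alpha/p]\le q_0$.

*The law of a pair.* For a pair $(j,j')$, suppose the first $k$ entries are copied and lie below all $2(N-k)$ uniforms originally drawn in rows $k+1,\dots,N$. Then both $E_j$ and $E_{j'}$ occur. Thus
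$$\mathbb P(E_j\cap E_{j'})\ge\rho^k\binom{2N-k}k^{-1}\ge(\rho/2)^kq.$$
With $U$ the uniform law, $(P_j,P_{j'})$ has law
$$U^{\otimes2}+c_n(\nu-U)^{\otimes2},\qquad c_n=\frac{\mathbb P(E_j\cap E_{j'})-q^2}{(1-q)^2}.$$
Put $\beta=hc_n$. Since $c_n\le2q$, we have $\beta\le\tau$. Also $\liminf\beta\ge\tau\alpha(\rho/2)^k/2>0$.

*The FDR.* All features are null, so the FDR is the probability of selecting anything. Let $\phi_i$ be this probability for independent p-values, of which $i$ have law $\nu$ and the rest are uniform. Then $\phi_0=\alpha$ and $\phi_2=1$.

To bound $\phi_1$, suppose the special p-value exceeds $\alpha/p$ and something is selected. Then, for some $i\ge1$, at least $i$ of the other p-values are at most $2i\alpha/p$. By Simes (1986), this has probability at most $2\alpha$. Hence $\phi_1\le q_0+2\alpha$.

Expand the product of the pair laws in powers of $c_n$. The signed measure $(\nu-U)^{\otimes2}$ has total variation norm at most $4$. The terms of order two and higher therefore contribute at most $e^{4\beta}-1-4\beta\le16\beta^2$ in absolute value. Conditionally on $\mathbf y$, we obtain
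$$\mathrm{FDR}\ge\alpha+\beta(\phi_2-2\phi_1+\phi_0)-16\beta^2\ge\alpha+\beta\Big(\frac{1-3\alpha}2-2q_0\Big).$$
So $\liminf\mathrm{FDR}>\alpha$ along the subsequence. ∎

### B.8 Proof of Corollary 4.1

Theorem 2.2 of CLK gives universal positive constants such that, for large $n$ and $M_1n^{-1/2}\log n<\varepsilon<\varepsilon_1$,
$$\mathbb P(|\widehat{CD}-CD|\ge\varepsilon)\le C_1\exp(-c_1n\varepsilon^2/\log^2n).$$
Apply this to the non-null features and to the $m$ simulated statistics. With probability tending to one, every non-null statistic exceeds every simulated one.

On this event, $k=1$ is admissible unless $V^-(b_1)\ge\lfloor\alpha s\rfloor$. Since $\mathbb EV^-(b_1)=p_0/(m+1)$, Markov's inequality bounds the probability of this exception by $2p/(\alpha ms)\to0$. This proves sure screening.

For the FDR it suffices to consider two kinds of subsequence. If $s$ is bounded, then $p/m\to0$ and Theorem 3.1(b) applies. If $s\to\infty$, then $(\kappa+p/m)/s\to0$ and Theorem 3.2 applies with $K=s$.

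Finally, the added noise is $o(n^{-\gamma})$, so it does not affect sure screening. Let $A_n=\Phi^{-1}(n/(n+1))=O(\sqrt{\log n})$. Changing one entry of a column moves its own normal score by at most $2A_n$, and the other scores by at most $2A_n$ in total. Hence $\widehat{CD}$ changes by at most $4A_n/n$. The perturbed p-values are therefore $\omega$-stable with $\omega=4A_n/\log n\to0$, and Theorem 3.1(c) replaces Theorem 3.1(b). ∎
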